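\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\tb}{\mathbf{t}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
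\newcommand{\embed}{\texttt{embed}}
\DeclareMathOperator{\RN}{RN}
\DeclareMathOperator{\ulp}{ulp}

\begin{document}

\title{Classical Roundoff Bounds for Regular Programs with Random Constants Are Pessimistic but, under LWE, Cannot Be Improved Efficiently}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Static analyzers bound the largest roundoff error of a program by letting all roundings take their worst values at once. For long programs, testing usually finds much smaller errors. We ask where the true error lies and whether the gap can be closed.

We consider polynomial programs that we call \emph{regular}. Each of their $m$ statements has one dominant rounding and depends in a nondegenerate way on constants of its own. The precision $p$ is at least a large multiple of the logarithm of the size and conditioning. The trailing bits of the constants are random, the $n$ inputs are worst-case, and arithmetic is rounded to nearest, without overflow or underflow.

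We first bound the largest error unconditionally, up to a constant factor and an explicit remainder. The bound comes from the usual first-order model once its box of error variables is intersected with a ball of radius $\sqrt{np}$. We prove a lower bound of the same form with radius $\sqrt{dp}$, where $d$ is the number of input directions on which the constants act. We then assume that Learning With Errors (LWE) is hard and that $dp$ is at least a fixed power of $m$. For families of polynomial size and conditioning, no sound polynomial-time analyzer then improves on the classical half-ulp bound (taken with a convention at powers of two) by more than a factor $1-o(1)$, except with probability $1/m$.

For least-squares sums, a time-stepping loop and a Horner scheme, in suitable parameter ranges, the true error is of order $\sqrt{np/m}$ times the classical bound. Under LWE, $1/2$ is then the optimal exponent of $m$ in the ratio between the endpoints of an efficiently computed enclosure. We also give an explicit instance in double precision.
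\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

To validate a numerical program, one needs to know the largest difference $r^\star$ between its floating-point output and its exact output over a box of inputs. This number is usually out of reach, so one encloses it in an interval.

\emph{Upper bounds} are produced by tools such as Gappa~\cite{Gappa}, Rosa~\cite{Rosa}, FPTaylor~\cite{FPTaylor} and Real2Float~\cite{Real2Float}. They build on the classical approach~\cite{Higham}, in which each rounding is replaced by an error variable ranging over a small interval. To first order, the resulting bound is the $\ell_1$ norm of a vector of sensitivities.

\emph{Lower bounds} come from testing, for instance guided random testing~\cite{s3fp}. For a few short algorithms, explicit inputs show that the best known upper bound is asymptotically attained; see~\cite{BPZ} and the discussion in~\cite{MullerSalvy}. Magron~\cite{Magron} proposed hierarchies of lower bounds in order to enclose the error from both sides. Those bounds concern the error \emph{of the rounding model}. They limit what can be proved within the model, but do not bound the error of actual executions from below.

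This leaves two questions. How large is $r^\star$ for a long program? If it is much smaller than the modeled error, can an efficient analyzer with a more faithful model prove it?

Probabilistic error analysis suggests replacing the $\ell_1$ norm by the $\ell_2$ norm. Results in this direction~\cite{HM19,HM20,HallmanIpsen} assume a stochastic model for the roundings and concern one execution. Analyzers for random inputs~\cite{CDRS,Tao} bound the error with high probability over the input. Neither line of work determines the maximum over all inputs, and neither limits what can be certified.

Our answer to the second question uses the Learning With Errors problem~\cite{Regev}, and several known ideas enter the proof. Linearizing a function on a short window turns a question about roundings into a lattice problem, as in the search for hard-to-round cases~\cite{SLZ}. Rounded linear forms are related to LWE in~\cite{BPR}. Trading dimension for modulus is due to~\cite{BLPRS}. Proving that certification is hard by planting a solution undetectably is the approach of~\cite{BKW}. Cryptographic planting in neural networks appears in~\cite{GKVZ,BRV}, and roundoff is used to attack networks and their verifiers in~\cite{JiaRinard,Moller}. We know of no earlier result that identifies the best efficiently certifiable roundoff bound.

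\paragraph{\textbf{Contributions}}
We work with the \emph{regular} programs of Definition~\ref{def:regular}. They have $n$ inputs and $m$ statements, and each statement has one dominant rounding and constants of its own. A parameter $\kappa$ bounds the size and conditioning, and the precision satisfies $p\ge C_0\log\kappa$. A small parameter $\eta$ measures, among other things, the secondary roundings. The rank $d\le n$ counts the input directions on which the constants act. We fix the leading quarter of the bits of each constant and draw the others at random. Let $\w(\x)\in\R^m$ collect the worst first-order effects of the dominant roundings at the input $\x$.

\begin{itemize}
\item \emph{The true error} (Theorem~\ref{th:true}, unconditional). With high probability, $r^\star$ is at most a constant times the supremum over $\x$ of
\[
\max\{\langle \w(\x),\mathbf y\rangle:\ \|\mathbf y\|_\infty\le1,\ \|\mathbf y\|_2\le\sqrt{np}\}+\eta\|\w(\x)\|_1 .
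\]
A lower bound of the same form holds with $dp$ in place of $np$ and the remainder subtracted, at any point where no intermediate value is close to a power of two.

\item \emph{The certifiable error} (Theorem~\ref{th:hard}). Suppose that a sound analyzer returns less than $(1-O(\sqrt\eta))\sup_\x\|\w(\x)\|_1$ with probability $1/\kappa$. Then it can be used to solve LWE in dimension of order $\min\{\kappa,dp/\log\kappa\}$. The analyzer is arbitrary and may use the exact IEEE semantics. The result holds for every choice of the leading bits for which the program is regular.
\end{itemize}

The second result gives lower bounds on the modeled error a new role. Assume that LWE is hard, that $\kappa$ and $p$ are polynomial in $m$, that $\eta\to0$ and that $dp$ is at least a power of $m$. Then the part of the modeled error due to the dominant roundings is, within a factor $2+o(1)$, a lower bound on the output of \emph{every} efficient sound analyzer. This remains so when the true error is smaller by a polynomial factor.

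Section~\ref{sec:background} defines the programs and recalls the tools that we need. Section~\ref{sec:main} proves the two theorems. Section~\ref{sec:examples} applies them to three families of programs and treats a double precision program directly.

\section{FLOATING-POINT PROGRAMS AND LEARNING WITH ERRORS}
\label{sec:background}

\subsection{Floating-Point Arithmetic and Problem Statement}
\label{sec:fp}

Let $\F$ be the set of binary floating-point numbers of precision $p$ with unbounded exponents, and let $\eps:=2^{-p}$. For $y\neq0$, put $\ulp(y):=2\eps\cdot2^{\lfloor\log|y|\rfloor}$. The symbol $\log$ denotes the logarithm in base two. We write $\RN$ for rounding to nearest, with any fixed rule for ties. We let $\T:=\R/\Z$, and $\|y\|_\T$ is the distance from $y$ to $\Z$.

\paragraph{\textbf{Semantics}}
A program with input $\x=(x_1,\dots,x_n)$ in a box $\X$ consists of an initialization and $m$ statements,
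\[
v_0:=G_0(\x),\qquad v_j:=G_j(\x,v_0,\dots,v_{j-1},\cb_j)\quad(1\le j\le m),
\]
and returns $v_m$. The $G_j$ are expressions in $+,-,\times$, which may contain fixed literals from $\F$. The vector $\cb_j$ holds the \emph{constants} of statement $j$, which occur nowhere else. We put $\cb:=(\cb_1,\dots,\cb_m)$.

Each expression is evaluated by a deterministic procedure that ends with a rounding to nearest. For $j\ge1$, the computed value is therefore
\[
\hat v_j=\RN\bigl(G_j(\x,\hat v_0,\dots,\hat v_{j-1},\cb_j)+\theta_j\bigr),
\]
where $\theta_j$ is the effect of the earlier roundings inside the statement. The \emph{local errors} are $\hat e_0:=\hat v_0-G_0(\x)$ and $\hat e_j:=\hat v_j-G_j(\x,\hat v_0,\dots,\hat v_{j-1},\cb_j)$.

Given error variables $\e=(e_0,\dots,e_m)$, define polynomials $f_j(\x,\cb,\e)$ by
\[
f_0:=G_0(\x)+e_0,\qquad f_j:=G_j(\x,f_0,\dots,f_{j-1},\cb_j)+e_j .
\]
Then $\hat v_j=f_j(\x,\cb,\hat\e)$. The roundoff error and its largest magnitude are
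\[
r(\x,\cb):=f_m(\x,\cb,\hat\e)-f_m(\x,\cb,0),\qquad r^\star(\cb):=\max_\x|r(\x,\cb)| .
\]
The maximum is over all \emph{inputs}, that is, the points of $\X\cap\F^n$ whose nonzero coordinates have exponent at least $-2^{p-3}$. Under the hypotheses below there are at most $2^{2np}$ inputs.

\paragraph{\textbf{Random constants}}
Fix nonzero \emph{nominal constants} $\cb^0$ in $\F$. Their \emph{cell} $\Cc=\Cc_1\times\dots\times\Cc_m$ is obtained by keeping the sign, the exponent and the leading $\lfloor p/4\rfloor$ significand bits of each constant, and letting the other bits vary. Each constant thus ranges over at least $\eps^{-3/4}$ consecutive floating-point numbers. \emph{Random constants} are uniform on $\Cc$.

An \emph{analyzer} is a possibly randomized algorithm that reads the program with its constants and returns a number. It is \emph{sound} if, for every $\cb\in\Cc$, this number is always at least $r^\star(\cb)$.

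\paragraph{\textbf{First-order bounds}}
Fix an integer $\kappa\ge4$. Put
\[
f_j(\x):=f_j(\x,\cb^0,0),\qquad s_j(\x):=\frac{\partial f_m}{\partial e_j}(\x,\cb^0,0),\qquad U_j(\x):=\ulp\bigl((1-1/\kappa)f_j(\x)\bigr).
\]
The \emph{weights} $\w=(w_1,\dots,w_m)$ and the \emph{classical bound} $W$ are
\[
w_j(\x):=\tfrac12|s_j(\x)|\,U_j(\x),\qquad W:=\sup_{\x\in\X}\|\w(\x)\|_1 .
\]
So $W$ charges half an ulp to the last rounding of each statement. By convention, a value just above a power of two is charged the ulp of the binade below. Replacing $1-1/\kappa$ by $1+1/\kappa$ gives a number $W^+\in[W,2W]$. We call $\x$ \emph{noncritical} if no interval $[(1-1/\kappa)|f_j(\x)|,(1+1/\kappa)|f_j(\x)|]$, $j\ge1$, contains a power of two.

In the multiplicative model of~\cite{Magron}, the same roundings contribute $\eps\max_\x\sum_{j\ge1}|s_j(\x)f_j(\x)|$. This is at most $2W/(1-1/\kappa)$.

For $k\ge1$, let
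\begin{equation}
\label{eq:K}
K_k(\w):=\max\{\langle\w,\mathbf y\rangle:\|\mathbf y\|_\infty\le1,\ \|\mathbf y\|_2^2\le k\}
=\min_{\w=\w'+\w''}\bigl(\|\w'\|_1+\sqrt k\,\|\w''\|_2\bigr).
\end{equation}
The equality is convex duality. One has $K_1(\w)=\|\w\|_2$, and $K_k(\w)=\|\w\|_1$ for $k\ge m$. This functional describes the tails of Rademacher sums~\cite{MS}, and the underlying uncertainty set is classical in robust optimization~\cite{BTN}.

\begin{definition}
\label{def:regular}
Let $\eta\ge1/\kappa$. The program is \emph{regular of rank $d\ge1$ with parameters $(\kappa,\eta)$} if the following conditions hold for all $\x\in\X$ and $1\le j\le m$.
\begin{description}
\item[(H1) Size and conditioning.] The expressions have at most $\kappa$ symbols in total, and $n\le\kappa$. The box $\X$ lies in $[-\kappa,\kappa]^n$ and has sides of length at least $1/\kappa$. The nominal constants, the nonzero literals and $f_j(\x)$ have magnitudes in $[1/\kappa,\kappa]$. The partial derivatives of orders $1$ to $3$ of $f_0,\dots,f_m$ and $G_0,\dots,G_m$ are bounded by $\kappa$ within $\ell_\infty$ distance $1/\kappa$ of their \emph{nominal arguments}, namely those of the exact execution on $(\x,\cb^0)$.

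\item[(H2) One dominant rounding.] If $\x$ is an input and $\cb\in\Cc$, then $|\theta_j|\le\eta U_j(\x)$, $|\hat e_0|\le\kappa\eps$ and $|s_0(\x)\hat e_0|\le\eta\|\w(\x)\|_1$. Moreover, at the nominal arguments,
\[
\sum_{i=1}^{j-1}\Bigl|\frac{\partial G_j}{\partial v_i}\Bigr|\,U_i(\x)\le\eta^{-1/2}\,U_j(\x).
\]

\item[(H3) No resonance.] For a distinguished constant $c_{j0}$ in $\cb_j$, the number
\[
\lambda_j(\x):=\frac{\ulp(c^0_{j0})}{2U_j(\x)}\,\frac{\partial f_j}{\partial c_{j0}}(\x,\cb^0,0)
\]
satisfies $\|h\lambda_j(\x)\|_\T\ge1/\kappa$ for all integers $1\le h\le1/\eta$.

\item[(H4) Rank.] For fixed directions $\xi_1,\dots,\xi_d\in\Z^n\cap[-\kappa,\kappa]^n$ and distinguished constants $c_{j1},\dots,c_{jd}$ in $\cb_j$, possibly including $c_{j0}$, the matrix
\[
\M_j(\x):=\bigl(\partial_{\xi_i}\partial_{c_{jl}}f_j(\x,\cb^0,0)\bigr)_{1\le i,l\le d}
\]
has an inverse with entries bounded by $\kappa$.
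\end{description}
\end{definition}

The bound on $\theta_j$ is natural when a small increment is added to an accumulator, and trivial when the statement performs a single rounding. Condition (H3) says that the last bits of a constant sweep the value of the statement through the rounding grid. Condition (H4) says that the constants control $d$ directional derivatives of this value.

\paragraph{\textbf{Conventions}}
From now on the program is regular, $\eta\le\eta_0$ and $p\ge C_0\log\kappa$, where $\eta_0$ is a small and $C_0$ a large absolute constant. The notation $O(\cdot)$ hides an absolute constant. The notation $O^*(\cdot)$ hides a factor $\kappa^{O(1)}$. We choose $C_0$ so that each $O^*(\eps^{1/8})$ below is at most $\kappa^{-10}$. We often use
\begin{equation}
\label{eq:U}
\eps/(2\kappa)\le U_j(\x)\le2\kappa\eps,\qquad \|\w(\x)\|_1\ge U_m(\x)/2 .
\end{equation}

\subsection{Existing Tools}

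\subsubsection{Equidistribution}
Let $N$ be the power of two in $[\kappa^3,2\kappa^3)$.

\begin{lemma}
\label{th:equi}
Assume that $\|h\lambda\|_\T\ge1/\kappa$ for $1\le h\le1/\eta$. Let $g$ be a $1$-periodic function with variation $V$ over a period. For every $y\in\R$ and every set $I$ of at most $N$ consecutive integers,
\[
\sum_{i\in I}g(y+i\lambda)=|I|\int_0^1g+O(\eta NV).
\]
\end{lemma}

\begin{proof}
By the inequalities of Koksma and Erd\H os--Tur\'an~\cite[Chapter~2, Theorems~5.1 and~2.5]{KN}, the error is at most a constant times
\[
V\Bigl(\eta|I|+\sum_{1\le h\le1/\eta}\frac1h\Bigl|\sum_{i\in I}\exp(2\pi\sqrt{-1}\,hi\lambda)\Bigr|\Bigr).
\]
Each inner geometric sum is at most $\kappa/2$ in magnitude, and $\kappa^2\le\eta N$.
\end{proof}

\subsubsection{Learning With Errors}
Let $D\ge1$ and $q\ge2$ be integers, and let $\chi$ be a distribution on $\Z\cap[-\beta,\beta]$, with $\beta\ge1$. An instance of $\mathrm{LWE}(D,q,\chi)$ is a sequence of samples $(\A,B)\in\Z_q^D\times\Z_q$. There are two cases.
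\begin{itemize}
\item In the \emph{uniform case}, the samples are independent and uniform.
\item In the \emph{planted case}, a secret $\z$ is drawn once from $\chi^D$. Each sample has a fresh uniform $\A$, and $B=\langle\A,\z\rangle+\nu \bmod q$ with a fresh $\nu$ drawn from $\chi$.
\end{itemize}
The \emph{advantage} of an algorithm is the difference between its acceptance probabilities in the two cases.

\begin{assumption}
\label{as:lwe}
Let $\chi$ be the rounded Gaussian with standard deviation $\sqrt D$, truncated at $\beta=D$. Let $q$ be a prime with $D^3\le q\le D^{O(1)}$. No family of randomized circuits of size $D^{O(1)}$ has advantage at least $1/3$ on $\mathrm{LWE}(D,q,\chi)$ for infinitely many $D$.
\end{assumption}

This is the standard LWE assumption with polynomial modulus, in the form with a short secret~\cite{ACPS}. Regev~\cite{Regev} bases it on the worst-case quantum hardness of approximating lattice problems within polynomial factors.

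\section{TRUE AND CERTIFIABLE BOUNDS ON THE LARGEST ROUNDOFF ERROR}
\label{sec:main}

The main tool of this section is a procedure that writes prescribed linear forms modulo $1$ into the constants. Fed with uniform forms, it gives the lower bound on the true error. Fed with LWE samples, it gives the limitation on analyzers.

\subsection{First-Order Expansion}

\begin{lemma}
\label{th:first}
Let $\x\in\X$ and $1\le j\le m$. Every real number $y=f_j(\x)+O^*(\eps^{1/4})$ satisfies $\ulp(y)\in\{U_j(\x),2U_j(\x)\}$. If $\x$ is an input and $\cb\in\Cc$, then $|\hat e_j|\le2U_j(\x)$, $\hat v_j=f_j(\x)+O^*(\eps^{1/4})$, and
\[
r(\x,\cb)=\sum_{j=1}^m s_j(\x)\,\hat e_j+O(\eta\|\w(\x)\|_1).
\]
In particular $r^\star(\cb)\le(1+O(\eta))W^+$ for every $\cb\in\Cc$.
\end{lemma}

\begin{proof}
The magnitude of $y$ lies between $(1-1/\kappa)|f_j(\x)|$ and $(1+1/\kappa)|f_j(\x)|$. The ratio of these two numbers is less than $2$, which gives the first claim.

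Suppose that $|\hat e_i|\le4\kappa\eps$ for all $i<j$. Every constant is within $O^*(\eps^{1/4})$ of its nominal value. By (H1) and (H2), the argument of the last rounding of statement $j$ is
\[
f_j\bigl(\x,\cb,(\hat e_0,\dots,\hat e_{j-1},0,\dots,0)\bigr)+\theta_j=f_j(\x)+O^*(\eps^{1/4}),
\]
with a hidden factor independent of $j$. Hence $|\hat e_j|\le U_j(\x)+|\theta_j|\le2U_j(\x)\le4\kappa\eps$, and the induction continues.

Taylor's formula now gives $r(\x,\cb)=\sum_{j\ge0}s_j(\x)\hat e_j+O^*(\eps^{5/4})$. The remainder and the term $j=0$ are $O(\eta\|\w(\x)\|_1)$ by~\eqref{eq:U} and (H2). The last claim follows from $|\hat e_j|\le\frac12\ulp((1+1/\kappa)f_j(\x))+\eta U_j(\x)$.
\end{proof}

\subsection{Writing Linear Forms into the Constants}
\label{sec:embed}

Fix $\x_0\in\X$. Whenever $U_j$, $s_j$, $\w$, $\lambda_j$ or $\M_j$ appears without an argument, it is evaluated at $\x_0$. Let $\sigma_j\in\{\pm1\}$ satisfy $\sigma_js_j=|s_j|$. Put
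\[
\tau:=2^{-\lceil5p/8\rceil},\qquad S:=2^{\lfloor p/16\rfloor},\qquad T:=\Z^d\cap[-S,S]^d .
\]
Since $\tau S\le\eps^{9/16}$, we can choose $\x^\circ\in\tau\Z^n$ within $O^*(\eps^{9/16})$ of $\x_0$ such that
\[
\x_\tb:=\x^\circ+\tau\sum_{i=1}^dt_i\xi_i\in\X\qquad\text{for all }\tb\in T .
\]
The coordinates of $\x_\tb$ are multiples of $\tau$ of magnitude at most $\kappa\le2^p\tau$. Thus $\x_\tb$ is an input. By (H1), $U_j(\x_\tb)\le2U_j$ and $s_j(\x_\tb)=s_j+O^*(\eps^{9/16})$. By Lemma~\ref{th:first}, every execution on $\x_\tb$ with $\cb\in\Cc$ satisfies
\begin{equation}
\label{eq:local}
|\theta_j|\le2\eta U_j,\qquad|\hat e_j|\le4U_j,\qquad r(\x_\tb,\cb)=\sum_{j=1}^ms_j\hat e_j+O(\eta\|\w\|_1).
\end{equation}

A \emph{plan} is a vector $\e^\sharp$ with $\|\e^\sharp\|_\infty\le4\kappa\eps$. Once a plan and $\cb_1,\dots,\cb_{j-1}$ are chosen, we define the \emph{phase} of statement $j$ and its increments by
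\[
\Phi_j(\x,\cb_j):=\frac{f_j(\x,\cb,\e^\sharp)}{2U_j},\qquad
\alpha_j(\cb_j):=\bigl(\Phi_j(\x^\circ+\tau\xi_i,\cb_j)-\Phi_j(\x^\circ,\cb_j)\bigr)_{1\le i\le d}.
\]
The procedure \embed{} is given in Figure~\ref{alg:embed}.

\begin{figure}[t]
\hrule\smallskip
\textbf{Input:} a plan $\e^\sharp$ and pairs $(\ab_j,b_j)\in[0,1)^d\times[0,1)$, $1\le j\le m$.\\
\textbf{Output:} constants $\cb\in\Cc$, and possibly a failure flag.

\smallskip
For $j=1,\dots,m$:
\begin{enumerate}
\item Draw $\cb'$ uniformly from $\Cc_j$. Let $\Delta\in[0,1)^d$ be $\ab_j-\alpha_j(\cb')$ reduced modulo $1$.
\item Round each coordinate of $(2U_j/\tau)\,\M_j^{-1}\Delta$ to a multiple of the ulp of the corresponding constant among $c^0_{j1},\dots,c^0_{jd}$. Add the result to these $d$ coordinates of $\cb'$, obtaining $\cb''$. If $\cb''\notin\Cc_j$, raise the failure flag and set $\cb'':=\cb'$.
\item Form the $N$ vectors obtained from $\cb''$ by varying the last $\log N$ bits of $c_{j0}$. Sort them by the fractional part of $-\Phi_j(\x^\circ,\cdot)$. Let $\cb_j$ be the vector of rank $\lfloor Nb_j\rfloor$, counting from $0$.
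\end{enumerate}
\hrule
\caption{The procedure \embed.}
\label{alg:embed}
\end{figure}

\begin{lemma}
\label{th:embed}
For every plan, the procedure \embed{} has the following properties.
\begin{enumerate}
\item[(i)] For any pairs $(\ab_j,b_j)$, it fails with probability $O^*(\eps^{1/8})$.
\item[(ii)] If it does not fail, then for all $j$ and all $\tb\in T$,
\[
\Phi_j(\x_\tb,\cb_j)\equiv\langle\ab_j,\tb\rangle-b_j+O(\eta)\pmod1 .
\]
\item[(iii)] If the pairs are independent and uniform, the law of $\cb$ is within total variation distance $O^*(\eps^{1/8})$ of the uniform law on $\Cc$.
\end{enumerate}
\end{lemma}

\begin{proof}
Step~2 moves each constant by $O^*(\eps/\tau)$, that is, by $O^*(\eps^{-5/8})$ of its ulps. Each constant ranges over at least $\eps^{-3/4}$ values. So $\cb'$ is close enough to the boundary of $\Cc_j$ to cause a failure only with probability $O^*(\eps^{1/8})$. Summing over $j$ proves (i).

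For (iii), condition on the first $j-1$ rounds. Since $\ab_j$ is uniform, $\Delta$ is uniform and independent of $\cb'$. The move in Step~2 depends only on $\Delta$. By the estimate above, a uniform point of $\Cc_j$ translated by any such move is within total variation distance $O^*(\eps^{1/8})$ of uniform. Hence so is $\cb''$. Since $b_j$ is uniform, Step~3 replaces the last $\log N$ bits of $c_{j0}$ by fresh uniform bits. This operation preserves the uniform law and does not increase total variation distance. Summing over $j$ proves (iii).

For (ii), use the bound on third derivatives in (H1). On the convex hull of $\Cc_j$, the Jacobian of $\alpha_j$ with respect to $(c_{j1},\dots,c_{jd})$ is
\[
\frac{\tau}{2U_j}\bigl(\M_j+O^*(\eps^{1/4})\bigr).
\]
With (H4), this gives $\alpha_j(\cb'')=\alpha_j(\cb')+\Delta+O^*(\eps^{1/4})$; the rounding in Step~2 contributes only $O^*(\tau)$. Step~3 moves one constant by $O^*(\eps)$, so it also changes $\alpha_j$ by $O^*(\tau)$. Therefore
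\begin{equation}
\label{eq:slope}
\alpha_j(\cb_j)\equiv\ab_j+O^*(\eps^{1/4})\pmod1 .
\end{equation}

Up to $O^*(\eps^{1/4})$, the $N$ values of $-\Phi_j(\x^\circ,\cdot)$ in Step~3 form an arithmetic progression with difference $-\lambda_j$. Let $u\in[0,1]$, and apply Lemma~\ref{th:equi} to the indicator functions of the arc $[0,u]$ enlarged and shrunk by $\eta$. It shows that $Nu+O(\eta N)$ of the fractional parts lie in $[0,u)$, and likewise in $[0,u]$. The selected vector thus satisfies
\begin{equation}
\label{eq:offset}
\Phi_j(\x^\circ,\cb_j)\equiv-b_j+O(\eta)\pmod1 .
\end{equation}

Finally, Taylor's formula in $\x$ gives
\[
\Phi_j(\x_\tb,\cb_j)=\Phi_j(\x^\circ,\cb_j)+\langle\alpha_j(\cb_j),\tb\rangle+O^*(\tau^2S^2/\eps).
\]
Both $\tau^2S^2/\eps$ and $\eps^{1/4}S$ are at most $\eps^{1/8}$. As $\tb$ has integer coordinates, \eqref{eq:slope} and~\eqref{eq:offset} yield (ii).
\end{proof}

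\paragraph{Computational considerations}
The procedure takes $(\kappa p)^{O(1)}$ bit operations, given $\x^\circ$, the $U_j$, and the $\M_j^{-1}$ to $O(p)$ bits. Indeed, one can evaluate each expression exactly and round its result to a multiple of $\eps^4$. This amounts to changing the plan by at most $\eps^4$ in each coordinate, so it changes the phases by $O^*(\eps^3)$. The pairs $(\ab_j,b_j)$ and the vector $\alpha_j(\cb')$ can be truncated to $p$ fractional bits. Then $\Delta$ is uniform on a grid and still independent of $\cb'$, and all estimates in the proof remain valid.

\subsection{The True Error}

Put
\[
R:=\sup_{\x\in\X}\bigl(K_{np}(\w(\x))+\eta\|\w(\x)\|_1\bigr).
\]

\begin{theorem}
\label{th:true}
There is an absolute constant $C_1$ with the following property. Consider a regular program of rank $d$, with $\eta\le\eta_0$, $p\ge C_0\log\kappa$ and random constants $\cb$.
\begin{enumerate}
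\item[(a)] With probability at least $1-2^{-np}$, one has $r^\star(\cb)\le C_1R$.
\item[(b)] Let $\x_0\in\X$ be noncritical. With probability at least $1-2^{-p/30}$,
\[
r^\star(\cb)\ge\tfrac1{36}K_{dp}(\w(\x_0))-C_1\eta\|\w(\x_0)\|_1 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix an input $\x$, and take $\x_0=\x$ in the notation. The local error $\hat e_j$ is a function of $\cb_1,\dots,\cb_j$. We claim that
\begin{equation}
\label{eq:mean}
\mathbb E[\hat e_j\mid\cb_1,\dots,\cb_{j-1}]=O(\eta U_j).
\end{equation}
Condition also on all of $\cb_j$ except the last $\log N$ bits of $c_{j0}$. Index the $N$ remaining values of this constant increasingly by $i$. By (H1) and Lemma~\ref{th:first},
\[
G_j(\x,\hat v_0,\dots,\hat v_{j-1},\cb_j)=Y_i+O^*(\eps^{5/4}),\qquad Y_i:=Y_0+2U_j\lambda_j\,i,
\]
where $Y_0$ does not depend on $i$. Let $\RN^\uparrow$ denote rounding to nearest with ties upward. By monotonicity and (H2), $\hat v_j\le\RN^\uparrow(Y_i+2\eta U_j)$.

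The progression $Y_i+2\eta U_j$ meets at most two binades, with spacings in $\{U_j,2U_j\}$. On each of them, $\RN^\uparrow(y)-y$ agrees with a $2U_j$-periodic function of mean zero and variation $O(U_j)$. Apply Lemma~\ref{th:equi} to the two pieces of the progression. It shows that the average of $\hat e_j$ over $i$ is at most $O(\eta U_j)$. Rounding with ties downward gives the matching lower bound, which proves~\eqref{eq:mean}.

By Lemma~\ref{th:first}, it follows that
\[
r(\x,\cb)=\sum_jw_jD_j+O(\eta\|\w\|_1),
\]
where the $D_j$ are martingale differences with $|D_j|\le8$. Take an optimal decomposition $\w=\w'+\w''$ in~\eqref{eq:K} with $k=np$. We have $|\sum_jw'_jD_j|\le8\|\w'\|_1$. By Azuma's inequality, $|\sum_jw''_jD_j|\le24\sqrt{np}\,\|\w''\|_2$ except with probability $2\exp(-9np/2)$. A union bound over at most $2^{2np}$ inputs proves (a).

\smallskip
(b) Run \embed{} with the zero plan and independent uniform pairs. By Lemma~\ref{th:embed}(i) and (iii), it suffices to study its output and to add $O^*(\eps^{1/8})$ to the exceptional probability. For $\tb\in T$, let $\hat e_i(\tb)$ be the local errors on the input $\x_\tb$, and define
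\[
u_j(\tb):=2\bigl(\langle\ab_j,\tb\rangle-b_j\bigr)+\frac1{U_j}\sum_{i<j}\frac{\partial f_j}{\partial e_i}(\x_0,\cb^0,0)\,\hat e_i(\tb)\ \in\T .
\]
The last sum is determined by the first $j-1$ rounds. For $\tb\ne\tb'$, the map
\[
(\ab,b)\mapsto\bigl(2\langle\ab,\tb\rangle-2b,\ 2\langle\ab,\tb'\rangle-2b\bigr)
\]
is a surjective homomorphism $\T^{d+1}\to\T^2$. Hence $(u_j(\tb),u_j(\tb'))$ is uniform on $\T^2$ conditionally on the first $j-1$ rounds. Consequently the vectors $(u_j(\tb))_{j\le m}$, $\tb\in T$, are uniform on $\T^m$ and pairwise independent.

Put $\zeta_j(\tb):=2\sigma_j\bigl(\lfloor u_j(\tb)+\frac12\rfloor-u_j(\tb)\bigr)$. The vectors $\zeta(\tb)$ are uniform on $[-1,1]^m$ and pairwise independent.

Suppose that \embed{} does not fail. Use Lemma~\ref{th:embed}(ii), \eqref{eq:local} and Taylor's formula in $\e$. They show that the argument of the last rounding of statement $j$, divided by $U_j$, is congruent to $u_j(\tb)+O(\eta)$ modulo $1$. Since $\x_0$ is noncritical, the spacing at this argument is $U_j$. Thus, for an absolute constant $C$, we have $s_j\hat e_j(\tb)=w_j(\zeta_j(\tb)+O(\eta))$ whenever $|\zeta_j(\tb)|\le1-C\eta$. In all cases $s_j\hat e_j(\tb)\ge-8w_j$. By~\eqref{eq:local},
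\begin{equation}
\label{eq:F}
r(\x_\tb,\cb)\ge F(\zeta(\tb))-O(\eta\|\w\|_1),\qquad
F(\zeta):=\sum_jw_j\zeta_j-9\sum_jw_j\mathbf 1_{\{|\zeta_j|>1-C\eta\}} .
\end{equation}

We next bound the upper tail of $F$ from below. Let $k\ge1$ and $K:=K_k(\w)$, so that $K\ge\|\w\|_2$. Let $\mathbf y$ attain the maximum in~\eqref{eq:K}. Consider the law with density $\prod_j(1+y_j\zeta_j)$ with respect to the uniform law on $[-1,1]^m$.

Under this law, $\sum_jw_j\zeta_j$ has mean $K/3$ and variance at most $K^2/3$. By Cantelli's inequality, it exceeds $K/6$ with probability at least $1/13$. The second sum in $F$ has mean $O(\eta\|\w\|_1)$. By Markov's inequality, for a suitable absolute constant $C'$, the event
\[
\mathcal A:=\{F\ge K/6-C'\eta\|\w\|_1\}
\]
has probability at least $1/26$. The second moment of the density is $\prod_j(1+y_j^2/3)\le\exp(k/3)$. By the Cauchy--Schwarz inequality, $\mathcal A$ has probability at least $\exp(-k/3)/676$ under the uniform law.

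Pairwise independence and Chebyshev's inequality now give, for every nonempty $T'\subseteq T$,
\begin{equation}
\label{eq:cheb}
\Pr\bigl[\zeta(\tb)\notin\mathcal A\text{ for all }\tb\in T'\bigr]\le\frac{676\exp(k/3)}{|T'|}.
\end{equation}
Take $T'=T$ and $k=dp/32$. Since $|T|\ge2^{dp/16}$, the right-hand side is at most $2^{-p/25}$. Scaling $\mathbf y$ shows that $K_{dp/32}(\w)\ge K_{dp}(\w)/6$. Together with~\eqref{eq:F}, this proves (b).
\end{proof}

Taking $k=1$ and $|T'|=10^5$ in~\eqref{eq:cheb} gives a statement about testing. With probability at least $0.99$, one of $10^5$ inputs fixed in advance satisfies
\begin{equation}
\label{eq:test}
r(\x,\cb)\ge\tfrac16\|\w(\x_0)\|_2-O(\eta\|\w(\x_0)\|_1).
\end{equation}

\subsection{The Certifiable Error}

We now use the plan
\begin{equation}
\label{eq:plan}
e^\sharp_j:=(1-\delta)\,\sigma_j\,U_j/2\quad(1\le j\le m),\qquad\delta:=C\sqrt\eta,
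\end{equation}
where $C$ is a sufficiently large absolute constant. The entry $e_0^\sharp$ will be a guess for the error of the initialization. The next lemma shows that an execution follows this plan if all its phases are close to integers. The point $\x_0$ need not be noncritical.

\begin{lemma}
\label{th:steer}
Suppose that \embed{} runs with the plan~\eqref{eq:plan} and does not fail. Let $\tb\in T$ satisfy $\|\langle\ab_j,\tb\rangle-b_j\|_\T\le\eta$ for all $j$. Assume that the initialization error on $\x_\tb$ is within $\kappa^{-4}\eps$ of $e_0^\sharp$. Then
\[
r(\x_\tb,\cb)\ge(1-O(\sqrt\eta))\,\|\w(\x_0)\|_1 .
\]
\end{lemma}

\begin{proof}
Put $H_j:=f_j(\x_\tb,\cb,\e^\sharp)$. For $j\ge1$, Lemma~\ref{th:embed}(ii) provides a multiple $\bar v_j$ of $2U_j$ with $|\bar v_j-H_j|=O(\eta U_j)$. Near $\bar v_j$, the spacing of $\F$ is $U_j$ or $2U_j$. So $\bar v_j\in\F$, and every real number at distance less than $U_j/2$ from $\bar v_j$ is rounded to $\bar v_j$.

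We prove by induction on $j\ge1$ that $\hat v_j=\bar v_j$. By definition,
\[
G_j(\x_\tb,H_0,\dots,H_{j-1},\cb_j)=H_j-e_j^\sharp .
\]
We have $|\hat v_0-H_0|\le\kappa^{-4}\eps$. By the induction hypothesis, $|\hat v_i-H_i|=O(\eta U_i)$ for $1\le i<j$. By (H1), (H2) and~\eqref{eq:U}, replacing the $H_i$ by the $\hat v_i$ changes $G_j$ by at most
\[
\kappa^{-3}\eps+O(\eta)\,\eta^{-1/2}U_j+O^*(\eps^{5/4})=O(\sqrt\eta\,U_j).
\]
Hence
\begin{equation}
\label{eq:steer}
G_j(\x_\tb,\hat v_0,\dots,\hat v_{j-1},\cb_j)=\bar v_j-e_j^\sharp+O(\sqrt\eta\,U_j),
\end{equation}
with a constant that depends neither on $j$ nor on $\delta$. After adding $\theta_j$, the distance to $\bar v_j$ is at most $(1-\delta)U_j/2+O(\sqrt\eta\,U_j)$. This is less than $U_j/2$ if the constant in~\eqref{eq:plan} is large enough. Thus $\hat v_j=\bar v_j$.

Equation~\eqref{eq:steer} now reads $\hat e_j=e_j^\sharp+O(\sqrt\eta\,U_j)$, and~\eqref{eq:local} concludes the proof.
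\end{proof}

The pairs required by Lemma~\ref{th:steer} can be obtained from LWE samples. The following digit packing is an elementary form of the reduction in~\cite{BLPRS}.

\begin{lemma}
\label{th:pack}
Assume that
\begin{equation}
\label{eq:param}
q\ge3D\beta/\eta\qquad\text{and}\qquad\lceil D/d\rceil\log q\le p/16-1 .
\end{equation}
There is an efficient randomized map from samples $(\A,B)$ to pairs $(\ab,b)\in[0,1)^d\times[0,1)$ with two properties. Uniform samples are sent to uniform pairs. In the planted case, there is a vector $\tb\in T$, depending only on the secret, such that every resulting pair satisfies $\|\langle\ab,\tb\rangle-b\|_\T\le\eta$.
\end{lemma}

\begin{proof}
Let $\ell:=\lceil D/d\rceil$. Pad $\z$ with zeros and $\A$ with uniform entries, and index their coordinates by $(i,l)$ with $1\le i\le d$ and $1\le l\le\ell$. Represent residues in $\{0,\dots,q-1\}$. With $\omega_0,\dots,\omega_d$ independent and uniform in $[0,1)$, put
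\[
a_i:=\sum_{l=1}^\ell A_{il}\,q^{-l}+q^{-\ell}\omega_i,\qquad b:=\frac{B+\omega_0}q,\qquad t_i:=\sum_{l=1}^\ell z_{il}\,q^{l-1}.
\]
Uniform samples clearly give uniform pairs. Since $\beta\le q-1$, we have $|t_i|\le q^\ell\le S$. Modulo $1$, the number $q^{l-1}a_i$ lies in $A_{il}/q+[0,1/q)$. In the planted case, it follows that
\[
\|\langle\ab,\tb\rangle-b\|_\T\le(D\beta+\beta+1)/q\le\eta .\qedhere
\]
\end{proof}

Drawing the $\omega_i$ with $O(p)$ bits changes the law of the truncated pairs by $O^*(\eps)$ in total variation, which is harmless below.

\begin{theorem}
\label{th:hard}
There is an absolute constant $C_2$ with the following property. Consider a regular program of rank $d$ with $\eta\le\eta_0$ and $p\ge C_0\log\kappa$. Put $W^-:=(1-C_2\sqrt\eta)W$, and let $D,q,\beta$ satisfy~\eqref{eq:param}. Suppose that one of the following procedures is available.
\begin{enumerate}
\item[(a)] A sound analyzer that returns less than $W^-$ with probability at least $1/\kappa$ on random constants.
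\item[(b)] A procedure that always returns a lower bound on $r^\star(\cb)$, and that returns more than $C_1R$ with probability at least $1/2$ for every $\cb\in\Cc$ with $r^\star(\cb)\ge W^-$.
\end{enumerate}
Then a randomized circuit of size $(\kappa p)^{O(1)}$, with oracle gates for this procedure, has advantage at least $1/3$ on $\mathrm{LWE}(D,q,\chi)$.
\end{theorem}

\begin{proof}
Choose $\x_0$ with $\|\w(\x_0)\|_1\ge(1-\eta)W$, and hard-wire the data needed by \embed. A \emph{guess} is a value of $e_0^\sharp$ in $\kappa^{-4}\eps\Z\cap[-\kappa\eps,\kappa\eps]$. There are at most $3\kappa^5$ guesses. A \emph{trial} for a given guess takes $m$ fresh samples and converts them by Lemma~\ref{th:pack}. It then runs \embed{} with the plan~\eqref{eq:plan} and calls the oracle on the resulting constants.

In the uniform case, for every guess, the constants of a trial are within total variation distance $O^*(\eps^{1/8})$ of uniform, by Lemma~\ref{th:embed}(iii).

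In the planted case, all trials share the vector $\tb$ of Lemma~\ref{th:pack}. The initialization error on $\x_\tb$ does not depend on $\cb$. So one guess is within $\kappa^{-4}\eps$ of it in all trials; call this guess \emph{correct}. By Lemma~\ref{th:steer}, for a suitable $C_2$, every trial with the correct guess in which \embed{} does not fail produces constants with $r^\star(\cb)\ge W^-$.

(a) Call a trial \emph{successful} if \embed{} does not fail and the analyzer returns less than $W^-$. Run $\lceil2\kappa\ln(20\kappa^5)\rceil$ trials for each guess. Accept if some guess has no successful trial. In the planted case we always accept, because the analyzer is sound. In the uniform case the trials are independent, and each succeeds with probability at least $1/(2\kappa)$. We then accept with probability at most $3\kappa^5/(20\kappa^5)=3/20$.

(b) Run one trial for each guess, and accept if some returned value exceeds $C_1R$. In the planted case, we accept with probability at least $1/2-O^*(\eps^{1/8})$, by Lemma~\ref{th:embed}(i). In the uniform case, Theorem~\ref{th:true}(a) bounds the acceptance probability by $3\kappa^5(2^{-np}+O^*(\eps^{1/8}))\le1/10$.
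\end{proof}

\begin{corollary}
\label{th:asymp}
Suppose that Assumption~\ref{as:lwe} holds, and fix $0<\gamma\le1$. Consider a family of regular programs with $m\to\infty$ and
\[
\kappa\le m^{O(1)},\qquad\eta\to0,\qquad C_0\log\kappa\le p\le m^{O(1)},\qquad dp\ge m^\gamma .
\]
For all large $m$, the following statements hold.
\begin{enumerate}
\item[(a)] On random constants, a sound polynomial-time analyzer returns at least $(1-o(1))W$, except with probability $1/m$.
\item[(b)] For every polynomial-time procedure returning lower bounds on $r^\star$, there is $\cb\in\Cc$ with $r^\star(\cb)\ge(1-o(1))W$ on which it returns at most $C_1R$ with probability at least $1/2$.
\item[(c)] On random constants, a polynomial-time procedure that always returns an interval $[\underline r,\overline r]$ containing $r^\star$, with $\underline r\ge0$, has $\overline r/\underline r\ge(1-o(1))W/(C_1R)$, except with probability $2/m$.
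\end{enumerate}
\end{corollary}

\begin{proof}
Take $D=\beta=\lceil m^{\gamma/2}\rceil$, which is at most $\kappa$, and a prime $q\in[3\kappa^3,6\kappa^3]$. Then $D^3\le q\le D^{O(1)}$ and $q\ge3D\beta/\eta$. Moreover
\[
\lceil D/d\rceil\log q\le\log q+2p\,m^{-\gamma/2}\log q\le p/16-1
\]
for large $m$. Theorem~\ref{th:hard} and $\kappa\ge m$ give (a) and (b). Item (c) follows from (a) and Theorem~\ref{th:true}(a).
\end{proof}

Some growth condition on the number of input bits is necessary, since exhaustive testing approximates $r^\star$ in time $2^{O(np)}(\kappa p)^{O(1)}$. Some complexity assumption is necessary too, since $r^\star$ can be approximated in polynomial time with an NP oracle.

\section{EXAMPLES AND DISCUSSION}
\label{sec:examples}

\subsection{Three Families of Programs}

The following programs use only rounded additions and multiplications, and sums are evaluated from left to right. In \texttt{a} and \texttt{b}, the box is $[1,2]^n$ with $n\le m^{1/8}$, and the nominal constants are arbitrary in $\F\cap[1,2)$.

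\begin{itemize}
\item[\texttt{a}] \emph{Least squares.} The statements are
\[
v_j:=v_{j-1}+\Bigl(c_{j0}+\sum_{i=1}^nc_{ji}x_i\Bigr)^2 .
\]
The initialization sums $m_0:=\lceil m^{2/3}\rceil$ terms of the same form, with arbitrary fixed data in $\F\cap[1,2)$. The program is thus the recursive summation of $m_0+m$ squares, starting from zero.

\item[\texttt{b}] \emph{Euler's method with tabulated coefficients.} Here $v_0:=1$ and
\[
v_j:=v_{j-1}+h\Bigl(c_{j0}+v_{j-1}\sum_{i=1}^nc_{ji}x_i\Bigr),
\]
where $h$ is a power of two in $[1/(2mn),1/(mn)]$.

\item[\texttt{c}] \emph{A Horner scheme.} Here $n=1$, $\X=[-1+1/m,-1+2/m]$, $v_0:=-3/2$ and $v_j:=(v_{j-1}+c_j)x$. The nominal constants are all equal to $3$.
\end{itemize}

Put $\mu:=\eps n^2m$ for \texttt{a}, and $\mu:=\eps$ for \texttt{b} and \texttt{c}. The symbol $\asymp$ denotes equality up to absolute constant factors.

\begin{proposition}
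\label{th:ex}
Let $m$ be large, let $p\ge C\log m$ for a large absolute constant $C$, and assume that $np\le m$. Then each of the three programs is regular of rank $n$, with $\kappa=m^{O(1)}$ and $\eta=m^{-0.53}$. One has $W\asymp\mu m$ and $W^+=(1+o(1))W$. With probability $1-o(1)$ over random constants,
\[
r^\star\asymp\mu\sqrt{m\,np}.
\]
\end{proposition}

\begin{proof}
Condition (H1) holds with $\kappa$ a sufficiently large fixed power of $m$. For \texttt{b} and \texttt{c}, this is because products of consecutive factors $\partial G_j/\partial v_{j-1}$ are $O(1)$. In all three programs, the sum in (H2) is $O(U_j)$. We take the coordinate vectors as directions $\xi_i$.

For \texttt{a}, let $L_j\asymp n$ be the affine form squared in statement $j$. We have $s_j=1$ and $U_j\asymp\eps n^2(m_0+j)$. All terms are positive, so $L_j^2$ is computed with relative error $O(n\eps)$. Hence $|\theta_j|/U_j=O(n/m_0)=O(m^{-13/24})$. The initialization error is $O(\eps n^2m_0^2)=O(m^{-2/3}\|\w\|_1)$. This proves (H2). Next, $\lambda_j\asymp1/(n(m_0+j))$ lies in $[1/\kappa,\eta/2]$, which gives (H3). Finally, $\M_j=2(L_j\mathbf I+\mathbf g\,\x^{\mathrm T})$, where $\mathbf g=(c^0_{ji})_{i\ge1}$ is a positive vector. Condition (H4) follows from
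\begin{equation}
\label{eq:SM}
(L\mathbf I+\mathbf g\,\x^{\mathrm T})^{-1}=\frac1L\Bigl(\mathbf I-\frac{\mathbf g\,\x^{\mathrm T}}{L+\langle\mathbf g,\x\rangle}\Bigr).
\end{equation}

For \texttt{b}, we have $f_j\asymp1$, $s_j\asymp1$, $U_j\asymp\eps$, $\theta_j=O(n\eps/m)$ and $\lambda_j\asymp h$. Moreover $\M_j=h(f_{j-1}\mathbf I+\nabla f_{j-1}\,\x^{\mathrm T})$ with $\nabla f_{j-1}\ge0$, so~\eqref{eq:SM} applies again.

For \texttt{c}, the recurrence $y\mapsto yx+3$ is contracting, with fixed point $3/2+O(1/m)$. Hence $f_j=-3/2+O(1/m)$. By induction, $\hat v_{j-1}+c_j$ is a multiple of $2\eps$ in $[1,2)$. So the addition is exact and $\theta_j=0$. We have $U_j=2\eps$, $|s_j|=|x|^{m-j}\asymp1$, $\M_j=1$ and $\lambda_j=x$. For integers $1\le k\le m/4$ we have $\|kx\|_\T\ge1/m$, which gives (H3).

In \texttt{c}, every point is noncritical. In \texttt{a} and \texttt{b}, consecutive values $f_j(\x)$ increase by a factor $1+\Omega(1/m)$. At any $\x$, therefore, only $O(\log m)$ of them are within relative distance $O(1/\kappa)$ of a power of two. This gives $W^+=(1+o(1))W$. Along the diagonal of $\X$, each $f_j$ has logarithmic derivative $\Omega(1/m)$ and comes close to $O(1)$ powers of two. The critical points thus fill a fraction $O(m^2/\kappa)<1$ of the diagonal, so a noncritical point exists.

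In all cases, $\|\w(\x)\|_1\asymp\mu m$ and $\|\w(\x)\|_\infty=O(\mu)$ uniformly in $\x$. For $1\le k\le m$, we have
\[
\sqrt{k/m}\,\|\w\|_1\le K_k(\w)\le\sqrt k\,\|\w\|_2 ,
\]
so that $K_k(\w)\asymp\mu\sqrt{mk}$. Since $\eta\|\w\|_1=o(\mu\sqrt m)$, Theorem~\ref{th:true} gives the result.
\end{proof}

Table~\ref{table:ex} summarizes these estimates. When $np\ge m^\gamma$, Corollary~\ref{th:asymp} shows that $(1+o(1))W$ is the best bound that can be certified in polynomial time, under Assumption~\ref{as:lwe}. For \texttt{a} and \texttt{b} with $n\ge m^\gamma$, this already holds at precision $p=O(\log m)$.

\begin{table}[t]
\centering
\begin{tabular}{l|c|c}
\hline
program & true largest error & best certifiable bound\\
 & (unconditional) & (under LWE, if $np\ge m^\gamma$)\\
\hline
\texttt{a} least squares & $\eps n^2m^{3/2}\sqrt{np}$ & $\eps n^2m^2$\\
\texttt{b} Euler & $\eps\sqrt{m\,np}$ & $\eps m$\\
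\texttt{c} Horner & $\eps\sqrt{mp}$ & $\eps m$\\
\hline
\end{tabular}
\caption{Orders of magnitude for random constants, in the range of Proposition~\ref{th:ex}.}
\label{table:ex}
\end{table}

The ratio between the endpoints of an efficient enclosure is also determined, up to its exponent. The classical bound and the tests in~\eqref{eq:test} give ratio $O(\sqrt m)$ with probability $0.99$. Under Assumption~\ref{as:lwe}, taking $np\asymp m^\gamma$ in Corollary~\ref{th:asymp}(c) forces ratio $\Omega(m^{(1-\gamma)/2})$, for every fixed $0<\gamma<1$. So the exponent $1/2$ is optimal for these families.

\subsection{An Instance in Double Precision}

We have not optimized $C_0$, and the general theorems do not cover $p=53$. The same mechanism can nevertheless be checked directly in double precision. Let $n=2^{10}$, $m=2^{30}$ and $\X=[1,3/2]^n$. Consider the program
\[
v_0:=2^{42},\qquad v_j:=v_{j-1}+g_j,\qquad g_j:=c_{j0}+\sum_{i=1}^nc_{ji}x_i,
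\]
where all constants are independent and uniform in $\F\cap[1,2)$.

\begin{proposition}
\label{th:double}
For this program, $r^\star\le524289$ for all values of the constants, and $r^\star\le4400$ with probability at least $1-\exp(-1000)$. Suppose that a sound analyzer returns less than $516096$ with probability $\pi$. Then one call to it gives advantage at least $\pi$ on $\mathrm{LWE}(1024,2^{24},\chi)$ with $2^{30}$ samples, for any $\chi$ supported in $[-32,32]$.
\end{proposition}

\begin{proof}
We have $0<g_j<3074$. So all $\hat v_j$ lie in $[2^{42},2^{43})$, where the spacing is $U=2^{-10}$. The error in computing $g_j$ is at most $2^{10}(2^{-42}+2^{-52})<2^{-31}$. Hence $|\hat e_j|\le U/2+2^{-31}$. Since $r=\sum_j\hat e_j$, the first bound follows.

Fix an input, and condition on the earlier constants and on $c_{j1},\dots,c_{jn}$. Modulo $U$, the exact value $\hat v_{j-1}+g_j$ is uniform on a coset of $2^{-52}\Z$. The monotonicity argument used for~\eqref{eq:mean} shows that the conditional mean of $\hat e_j$ is at most $2^{-30}$ in magnitude. By the Azuma--Hoeffding inequality,
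\[
\Pr[|r|>4400]\le2\exp\Bigl(-\frac{2\cdot4399^2}{mU^2(1+2^{-20})^2}\Bigr)\le\exp(-37700).
\]
There are $(2^{51}+1)^{1024}\le\exp(36200)$ inputs, which gives the second bound.

Let $q=2^{24}$. From a sample $(\A_j,B_j)$, set $c_{ji}:=1+(A_{ji}+\omega_{ji})/q$, with $\omega_{ji}$ uniform among the multiples of $2^{-28}$ in $[0,1)$. Then draw $c_{j0}$ uniformly among the elements of $\F\cap[1,2)$ such that
\[
2^{10}\Bigl(c_{j0}+\tfrac54\sum_ic_{ji}\Bigr)+\frac{B_j}q\ \in\ \tfrac12+2^{-8}+[0,1/q)\pmod1 .
\]
The $q$ values of $B_j$ partition $\F\cap[1,2)$ into classes of equal size. In the uniform case, the constants are therefore exactly uniform and independent.

In the planted case, consider the input with coordinates $x_i=5/4+2^{-10}z_i$. Modulo $1$, the number $g_j/U$ differs from $1/2+2^{-8}$ by at most $(1024\cdot32+33)/q$. The error in computing $g_j$ adds at most $2^{-21}$, and the total is less than $2^{-8}$. So every accumulation is rounded upward, and $\hat e_j\ge(1/2-2^{-7})U$. Hence $r^\star\ge2^{19}(1-2^{-6})=516096$, and a sound analyzer never returns less.
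\end{proof}

For this program the classical bound typically overestimates the largest error more than a hundredfold. Yet lowering it by two percent would break LWE with parameters of the size used in homomorphic encryption~\cite{HE}.

\section{CONCLUSION AND PERSPECTIVES}

For regular programs with random constants, we have bounded the largest roundoff error from both sides, in terms of the number of input bits. Under LWE and the growth conditions of Corollary~\ref{th:asymp}, efficient sound analyzers must nevertheless return essentially the classical $\ell_1$ bound. For such programs, a better rounding model cannot close the gap between verified upper bounds and testing.

These results concern long programs with fresh constants in each statement. They do not apply to the short benchmarks of~\cite{Magron}, where $m<np$, or to loops that reuse the same constants at every step. Extending them to such loops, and to statements with several roundings of comparable size, is open. It is also open how close efficient testing can come to the true error $K_{np}(\w)$ on random constants: the tests in~\eqref{eq:test} only reach $\|\w\|_2$, and Theorem~\ref{th:hard}(b) concerns planted constants.

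\end{document}
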